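\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}

\title{Equilibria of Data Marketplaces under Endogenous Privacy Costs: A Proof by Single Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the data marketplace of Sen, Wang and Ziani, in which a platform resells user data to buyers with limited budgets, and a user's privacy cost grows with the number of buyers who obtain her data. Their main result describes the participation equilibria at every price, for constant and for linear participation benefits.

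We give a short, self-contained proof of the whole characterization. The equilibrium condition can be written in terms of one function, the platform's revenue curve. Outside the easy regimes, this curve crosses a certain line exactly once, and the crossing point is the price threshold for both kinds of benefit. The argument also shows that an existence condition in the linear case always holds, and it corrects a strict inequality that fails at one boundary value in the constant case.
\end{abstract}

\section{Introduction}

When a platform resells data, its price also determines how much privacy its users keep. Cheap data reaches many buyers, which drives privacy-conscious users away. Their departure shrinks the dataset, and this changes both the value of the platform and the exposure of those who stay.

Sen, Wang and Ziani~\cite{SWZ} modeled this feedback and determined its equilibria when privacy valuations are uniform. Their characterization has six parts, Theorems 4.1--4.6 of~\cite{SWZ}: three regimes for a constant benefit and three for a linear one. Their proof fixes the number $k$ of buyers who cannot afford the whole dataset. It finds the prices that support partial or full participation for that $k$, and then shows how these price ranges fit together as $k$ varies. This is done once for each kind of benefit, in two appendices with 29 numbered statements.

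We solve for the equilibrium first and read off $k$ afterwards. At price $P$ and participation rate $\alpha$, revenue is a function $R$ of the product $x=\alpha P$ alone. A partial equilibrium solves $R(x)=qP$ for the constant benefit $q$, and $R(x)/x=q$ for the linear benefit $q\alpha$. Since $R(x)$ and $R(x)/x$ are both monotone, the solution sets are immediate. There are no price ranges to fit together, no induction on $k$, and no separate arguments for necessity and sufficiency. The only tool needed is the intermediate value theorem.

\medskip
\textbf{Summary of contributions:}
\begin{itemize}
\item In Section~\ref{sec:conditions}, after recalling the model in Section~\ref{sec:model}, we express the equilibrium condition through $R$ and prove our one lemma, which identifies the price threshold.
\item In Section~\ref{sec:main}, we state the six theorems, numbered as in~\cite{SWZ}. Theorem~\ref{thm:linlow} is stronger than the original, because the index $\hat k$ on which the original conclusion depends always exists. Theorem~\ref{thm:mod} includes a necessary correction at one boundary value (Remark~\ref{rem:boundary}).
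\item In Section~\ref{sec:beyond}, we observe that the same method gives the exact equilibrium curves in the settings that~\cite{SWZ} explores numerically.
\item In Appendices~\ref{app:const} and~\ref{app:lin}, we prove the six theorems, in about a page altogether. Appendices~\ref{app:constbuyers} and~\ref{app:linbuyers} recover the buyer-side refinements of~\cite{SWZ}.
\end{itemize}

\textbf{Related work:} Ghosh and Roth~\cite{GR} study auctions in which individuals are paid for their loss of privacy, and Gkatzelis, Aperjis and Huberman~\cite{GAH} price private data when sellers care how widely it is sold. More recently, Bassily et al.~\cite{BDSZZ} let privacy costs depend on the size of a data-sharing coalition. These works concern other models, and the only earlier proof of the present theorems that we know is the one in~\cite{SWZ}. The model and the statements are due to that paper. So are the equilibrium condition behind Claim~\ref{clm:eq}, the piecewise formula (R3), the quantities $\gamma(k)$ and $P^*(k)$, and the bound that settles the high benefit cases. We prove everything that we use.

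The other ingredients are also familiar. Locating equilibria through the indifference of a marginal user, and solving for price as a function of participation, is standard in network economics; see Rohlfs~\cite{Rohlfs} and the survey~\cite{Econ}. An equation of the form $\sum_k\min(x,b_k)=\text{const}$ defines the constrained equal awards rule for bankruptcy problems~\cite{AM}. Revenue in data markets is written as a sum of budget-capped payments by Ray Chaudhury et al.~\cite[Eq.~(2)]{RGSS}. What we add is the observation that a single crossing of this sum governs the entire characterization of~\cite{SWZ}.

\section{Model}\label{sec:model}

We use the model of~\cite{SWZ}, under the assumptions of its closed-form results.

\textbf{Platform:} The platform posts a price $P>0$ per unit mass of data.

\textbf{Users:} The users form a continuum of mass $N>0$, with privacy valuations $v$ uniform on $[0,1]$. Suppose that a fraction $\alpha\in(0,1]$ of them participate. A participant with valuation $v$ then receives a benefit $Q(\alpha)>0$, and bears a cost of $v$ times the expected number of buyers who obtain her data. Staying out gives utility $0$.

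\textbf{Buyer behavior:} There are $K\ge1$ buyers, with finite budgets $0<B_1\le\dots\le B_K$. Buyer $k$ purchases a mass
\[
N_k(\alpha)=\min(\alpha N,\,B_k/P)
\]
of data, sampled uniformly from the participants. We write $B_{\le k}=B_1+\dots+B_k$, and set $B_0=B_{\le0}=0$ and $B_{K+1}=+\infty$.

\section{Equilibrium Conditions and Computation}\label{sec:conditions}

\subsection{Equilibrium Conditions}

At equilibrium nobody gains by changing her decision, and indifferent users join. As in~\cite{SWZ}, only non-trivial equilibria, those with $\alpha>0$, are considered.

\begin{defn}
A rate $\alpha\in(0,1]$ is an \emph{equilibrium} at price $P$ if the users whose utility from joining at rate $\alpha$ is nonnegative make up exactly a fraction $\alpha$ of the population. It is \emph{full} if $\alpha=1$ and \emph{partial} otherwise.
\end{defn}

Put $b_k=B_k/N$ and define the \emph{revenue curve}
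\[
R(x)=\sum_{k=1}^K\min(x,b_k),\qquad x\ge0.
\]
The name comes from the identity $P\sum_kN_k(\alpha)=N R(\alpha P)$.

\begin{claim}\label{clm:eq}
A rate $\alpha\in(0,1)$ is an equilibrium if and only if $R(\alpha P)=P\,Q(\alpha)$. The rate $\alpha=1$ is an equilibrium if and only if $R(P)\le P\,Q(1)$.
\end{claim}

\begin{proof}
The expected number of buyers who obtain a given participant's data is
\[
\sum_{k=1}^K\frac{N_k(\alpha)}{\alpha N}=\frac{R(\alpha P)}{\alpha P}>0.
\]
So user $v$ joins exactly when $v\le t$, where $t=\alpha P\,Q(\alpha)/R(\alpha P)$. These users form a fraction $\min(1,t)$ of the population. For $\alpha<1$ this fraction equals $\alpha$ exactly when $t=\alpha$, and for $\alpha=1$ exactly when $t\ge1$.
\end{proof}

\subsection{The Price Threshold}

Three properties of $R$ can be read off its definition term by term.
\begin{itemize}
\item[(R1)] $R$ is continuous, $R(0)=0$, and $R$ is strictly increasing on $[0,b_K]$ and constant on $[b_K,\infty)$.
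\item[(R2)] $R(x)/x=\sum_k\min(1,b_k/x)$ equals $K$ on $(0,b_1]$. On $[b_1,\infty)$ it is continuous and strictly decreasing, with limit $0$.
\item[(R3)] If $0\le k\le K$ and $b_k\le x\le b_{k+1}$, then $R(x)=(K-k)x+B_{\le k}/N$.
\end{itemize}
Strictness comes from the last term of the sum in (R1), and from the first term in (R2).

Let $I_k=\{x\in\mathbb R: b_k<x\le b_{k+1}\}$ for $0\le k\le K$. Every $x>0$ lies in exactly one $I_k$; equal budgets only make some of these intervals empty. Finally, put
\[
q=Q(1),\qquad
P^*(k)=\begin{cases}\dfrac{B_{\le k}}{N(q-K+k)}&\text{if }q>K-k,\\[2ex]+\infty&\text{otherwise.}\end{cases}
\]

\begin{lemma}[Single Crossing]\label{lem:cross}
Suppose $q<K$. There is a unique $\bar P>0$ such that
\begin{equation}\label{eq:cross}
\sgn\bigl(R(x)-qx\bigr)=\sgn(\bar P-x)\qquad\text{for all }x>0.
\end{equation}
Exactly one index $\hat k$ satisfies $P^*(\hat k)\in I_{\hat k}$, and $\bar P=P^*(\hat k)$.
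\end{lemma}

\begin{proof}
By (R2), the ratio $R(x)/x$ takes the value $q\in(0,K)$ at exactly one point $\bar P$. It is larger before that point and smaller after it, which is~\eqref{eq:cross}.

By (R3), a point $x\in I_k$ satisfies $R(x)=qx$ exactly when $(q-K+k)x=B_{\le k}/N$, that is, when $x=P^*(k)$. (If $q\le K-k$ there is no positive solution, because $B_{\le k}>0$ for $k\ge1$ and $q-K\neq0$ for $k=0$.) Hence $P^*(k)\in I_k$ if and only if $\bar P\in I_k$, and then the two are equal.
\end{proof}

\textbf{Consequences for computation:} One pass through the sorted budgets, keeping the running sum $B_{\le k}$, finds $\hat k$ and $\bar P$ exactly in $O(K)$ arithmetic operations.

\section{Closed-Form Characterization of Market Equilibria}\label{sec:main}

Whenever $q<K$, the symbol $\bar P$ below denotes the crossing point of Lemma~\ref{lem:cross}. In particular, a constant and a linear benefit with the same value $Q(1)$ have the same price threshold.

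\subsection{The Constant Benefit Case}

Here $Q(\alpha)=q$ for all $\alpha$. The statements use the prices
\[
\gamma(k)=\frac{(K-k)B_k+B_{\le k}}{qN}=\frac{R(b_k)}{q},\qquad 0\le k\le K,
\]
where the second equality is (R3). The proofs are in Appendix~\ref{app:const}.

\begin{theorem}[High Benefit Case]\label{thm:high}
If $q\ge K$, then at every price the only equilibrium is $\alpha=1$.
\end{theorem}

In this regime even the user with $v=1$ accepts exposure to all $K$ buyers.

\begin{theorem}[Moderate Benefit Case]\label{thm:mod}
Let $B_{\le K}/B_K\le q<K$. Then $\bar P\le\gamma(K)$, with equality if and only if $q=B_{\le K}/B_K$. Moreover:
\begin{itemize}
\item \textbf{Full Participation.} If $P\ge\bar P$, the only equilibrium is $\alpha=1$.
\item \textbf{Partial Participation.} If $P<\bar P$, exactly one $k\in\{0,\dots,K-1\}$ satisfies $\gamma(k)<P\le\gamma(k+1)$. There is exactly one equilibrium, it is partial, and it equals
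\begin{equation}\label{eq:alpha}
\alpha=\frac1{K-k}\left[q-\frac{B_{\le k}}{PN}\right].
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:boundary}
In~\cite{SWZ} the inequality $\bar P<\gamma(K)$ is stated for the whole moderate range. It cannot hold at the endpoint $q=B_{\le K}/B_K$. For example, take $N=1$, budgets $(1,2)$ and $q=3/2$, so that $\gamma(K)=2$. Every $P<2$ has $R(P)=\min(P,1)+P>qP$, so no price below $\gamma(K)$ supports full participation.
\end{remark}

\begin{theorem}[Low Benefit Case]\label{thm:low}
Let $q<B_{\le K}/B_K$. Then $\bar P=\gamma(K)=B_{\le K}/(qN)$. Moreover:
\begin{itemize}
\item \textbf{Full Participation.} If $P>\bar P$, the only equilibrium is $\alpha=1$.
\item \textbf{Partial Participation.} If $P<\bar P$, the partial participation statement of Theorem~\ref{thm:mod} holds unchanged.
\item \textbf{Mixed Participation.} If $P=\bar P$, the equilibria form the interval $[\,qB_K/B_{\le K},\,1\,]$.
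\end{itemize}
\end{theorem}

The moderate and low regimes differ only in where the line $qx$ meets $R$. In the low regime it does so inside the flat part of the curve, which produces the interval of equilibria.

\subsection{The Linear Benefit Case}

Here $Q(\alpha)=C\alpha N$ with $C>0$, so $q=CN$. The proofs are in Appendix~\ref{app:lin}.

\begin{theorem}[High Benefit Case]\label{thm:linhigh}
If $CN>K$, then at every price the only equilibrium is $\alpha=1$.
\end{theorem}

\begin{theorem}[Low Benefit Case]\label{thm:linlow}
Let $CN<K$. Then $\bar P$ is the unique price with the following properties.
\begin{enumerate}
\item If $P<\bar P$, there is no equilibrium.
\item If $P\ge\bar P$, then $\alpha=1$ is an equilibrium.
\item A partial equilibrium exists if and only if $P>\bar P$. It is then unique and equals $\bar P/P$.
\end{enumerate}
Exactly one index $\hat k$ satisfies
\begin{equation}\label{eq:khat}
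\frac{B_{\hat k}}N<\frac{B_{\le\hat k}}{CN^2-N(K-\hat k)}\le\frac{B_{\hat k+1}}N .
\end{equation}
The middle term equals $\bar P$, and it can be computed in $O(K)$ arithmetic operations.
\end{theorem}

The original theorem says that for $P>\bar P$ there is a unique partial equilibrium, of the form $A/P$, if and only if some $\hat k$ satisfies~\eqref{eq:khat}. Its proof has a separate case for when none does. Theorem~\ref{thm:linlow} shows that both sides of this equivalence are always true, with $A=\bar P$, so that case never arises.

\begin{theorem}[Special Case]\label{thm:linspecial}
If $CN=K$, then at every price $P$ the equilibria are $\alpha=1$ and the rates $\alpha\in(0,1)$ with $\alpha\le B_1/(PN)$.
\end{theorem}

This interval of equilibria comes from the flat part of $R(x)/x$, just as the one in Theorem~\ref{thm:low} comes from the flat part of $R(x)$.

\section{Beyond Uniform Valuations and Linear Benefits}\label{sec:beyond}

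The experiments of~\cite{SWZ} treat other benefits and valuation distributions by grid search. The equilibrium curves can also be written down exactly, by solving for $P$ in terms of $\alpha$. Let $Q$ be any positive function on $(0,1]$. Let the valuations lie in $[0,1]$, with a distribution function $F$ that is continuous and strictly increasing on $[0,1]$; an atom $F(0)>0$ is allowed. For $0<r<K$, write $\bar P(r)$ for the explicit crossing point of Lemma~\ref{lem:cross} with $r$ in place of $q$.

\begin{corollary}
The rate $1$ is an equilibrium if and only if $R(P)\le P\,Q(1)$, and no rate in $(0,F(0)]$ is an equilibrium. For $F(0)<\alpha<1$, put $r=Q(\alpha)/F^{-1}(\alpha)$. The set of prices at which $\alpha$ is an equilibrium is $\{\bar P(r)/\alpha\}$ if $r<K$, is $(0,b_1/\alpha]$ if $r=K$, and is empty if $r>K$.
\end{corollary}

\begin{proof}
With the cutoff $t>0$ from the proof of Claim~\ref{clm:eq}, the equilibrium condition is $F(t)=\alpha$. For $\alpha=1$ this means $t\ge1$, and for $\alpha\le F(0)$ it is impossible. Otherwise it means $t=F^{-1}(\alpha)$, that is, $R(\alpha P)/(\alpha P)=r$. Now apply (R2).
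\end{proof}

\appendix

\section{Proofs for the constant case}

\subsection{Part 1: Theorems~\ref{thm:high}, \ref{thm:mod} and~\ref{thm:low}}\label{app:const}

By Claim~\ref{clm:eq}, a rate $\alpha<1$ is an equilibrium exactly when $R(\alpha P)=qP$, and $\alpha=1$ is one exactly when $R(P)\le qP$.

If $q\ge K$, then $R(\alpha P)\le K\alpha P\le qP$, and the second inequality is strict for $\alpha<1$. This proves Theorem~\ref{thm:high}.

The other two theorems both have $q<K$, since $B_{\le K}/B_K\le K$. We prove them together, using~\eqref{eq:cross} at $x=P$.

\paragraph{Case 1: $P>\bar P$.} Every $\alpha$ has $R(\alpha P)\le R(P)<qP$. So the only equilibrium is $\alpha=1$.

\paragraph{Case 2: $P<\bar P$.} Now $0<qP<R(P)$, so $\alpha=1$ is not an equilibrium. By (R1), the equation $R(x)=qP$ has exactly one solution, and it satisfies $0<x<\min(P,b_K)$. So $\alpha=x/P<1$ is the only equilibrium. Applying $R/q$, which is strictly increasing on $[0,b_K]$, gives
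\[
b_k<x\le b_{k+1}\iff\gamma(k)<P\le\gamma(k+1)\qquad(0\le k\le K-1).
\]
Exactly one such $k$ satisfies the left side. For this $k$, (R3) reads $qP=(K-k)\alpha P+B_{\le k}/N$, which is~\eqref{eq:alpha}.

\paragraph{Case 3: $P=\bar P$.} Now $qP=R(P)$, so $\alpha=1$ is an equilibrium. A rate $\alpha<1$ is one exactly when $R(\alpha P)=R(P)$, which by (R1) means $\alpha\ge b_K/\bar P$.

\paragraph{Location of $\bar P$.} By (R1),
\[
\bar P=R(\bar P)/q\le R(b_K)/q=\gamma(K),\qquad\text{with equality if and only if }\bar P\ge b_K.
\]
Since $R(b_K)/b_K=B_{\le K}/B_K$, Equation~\eqref{eq:cross} at $x=b_K$ shows that $\bar P-b_K$ has the sign of $B_{\le K}/B_K-q$.

In the moderate regime, therefore, $\bar P\le b_K$. Case~3 then gives only $\alpha=1$, and $\bar P=\gamma(K)$ holds exactly when $q=B_{\le K}/B_K$. This proves Theorem~\ref{thm:mod}.

In the low regime $\bar P>b_K$, so $\bar P=\gamma(K)$. Case~3 then gives all rates from $b_K/\gamma(K)=qB_K/B_{\le K}$ to $1$. This proves Theorem~\ref{thm:low}. \qed

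\subsection{Part 2: The Buyer Side}\label{app:constbuyers}

This part is not needed for the six theorems; it recovers Theorem~A.4 of~\cite{SWZ}. An equilibrium has \emph{buyer threshold} $k$ if exactly $k$ buyers cannot afford all the available data, that is, if $\alpha P\in I_k$. The purchases are then $N_j=B_j/P$ for $j\le k$ and $N_j=\alpha N$ for $j>k$. When $q<K$, the definition of $P^*(k)$ gives, for every $P>0$,
\begin{equation}\label{eq:star}
\sgn\bigl((K-k)P+B_{\le k}/N-qP\bigr)=\sgn\bigl(P^*(k)-P\bigr).
\end{equation}
(If $q\le K-k$, both signs are positive.)

\begin{corollary}\label{cor:const}
Let $B_{\le K}/B_K\le q<K$ and $0\le k\le K$. At price $P$:
\begin{itemize}
\item A full equilibrium with threshold $k$ exists if and only if $P\in I_k$ and $P\ge P^*(k)$. This forces $k>K-q>0$.
\item A partial equilibrium with threshold $k$ exists if and only if $k<K$, $\gamma(k)<P\le\gamma(k+1)$ and $P<P^*(k)$. It is then given by~\eqref{eq:alpha}.
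\end{itemize}
\end{corollary}

\begin{proof}
For $P\in I_k$, (R3) and~\eqref{eq:star} turn $R(P)\le qP$ into $P\ge P^*(k)$. This is the first statement.

Partial equilibria arise only in Case~2, where $\alpha P<b_K$, so their threshold is less than $K$. For $k<K$, (R1) shows that $R(x)=qP$ has a solution $x\in I_k$ exactly when $\gamma(k)<P\le\gamma(k+1)$. By (R3), the rate $\alpha=x/P$ is then~\eqref{eq:alpha}. By~\eqref{eq:star}, it is less than $1$ exactly when $P<P^*(k)$.
\end{proof}

\begin{remark}
In~\cite{SWZ}, $P^*(k)$ is defined by the fraction even when its denominator is negative. The first statement needs the value $+\infty$ there. For $N=1$, budgets $(1,2,30)$, $q=3/2$ and $k=1$, the fraction is $-2$ and $P=2$ lies in $I_1$. Yet $R(P)=5>3=qP$, so full participation is not an equilibrium.
\end{remark}

\section{Proofs for the linear case}

\subsection{Part 1: Theorems~\ref{thm:linhigh}, \ref{thm:linlow} and~\ref{thm:linspecial}}\label{app:lin}

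Here $Q(\alpha)=q\alpha$. By Claim~\ref{clm:eq}, a rate $\alpha<1$ is an equilibrium exactly when $R(\alpha P)/(\alpha P)=q$, and $\alpha=1$ is one exactly when $R(P)/P\le q$.

\paragraph{Case 1: $q>K$.} By (R2), the first condition never holds and the second always does. This is Theorem~\ref{thm:linhigh}.

\paragraph{Case 2: $q=K$.} By (R2), the first condition means $\alpha P\le b_1$ and the second always holds. This is Theorem~\ref{thm:linspecial}.

\paragraph{Case 3: $q<K$.} By~\eqref{eq:cross}, the first condition means $\alpha P=\bar P$ and the second means $P\ge\bar P$. This gives items 1--3 of Theorem~\ref{thm:linlow}, and items 1 and 2 determine the threshold uniquely. Condition~\eqref{eq:khat} requires a positive denominator, so it says precisely that $P^*(\hat k)\in I_{\hat k}$. The remaining assertions are thus Lemma~\ref{lem:cross} and the computation that follows it. \qed

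\subsection{Part 2: The Buyer Side}\label{app:linbuyers}

The next statement contains Claim~B.4 and Theorem~B.5 of~\cite{SWZ}.

\begin{corollary}
Let $q=CN<K$ and $0\le k\le K$. At price $P$:
\begin{itemize}
\item A full equilibrium with threshold $k$ exists if and only if $P\in I_k$ and $P\ge P^*(k)$.
\item A partial equilibrium with threshold $k$ exists if and only if $P^*(k)\in I_k$ and $P>P^*(k)$. It is then $\alpha=P^*(k)/P$.
\end{itemize}
In particular, no equilibrium has threshold $k\le K-CN$.
\end{corollary}

\begin{proof}
The condition for full participation is again $R(P)\le qP$, so the first statement follows as in Corollary~\ref{cor:const}. A partial equilibrium exists exactly when $P>\bar P$, and it has $\alpha P=\bar P$. By Lemma~\ref{lem:cross}, its threshold is the unique $k$ with $P^*(k)\in I_k$, and $P^*(k)=\bar P$ for this $k$. Finally, $k\le K-CN$ gives $P^*(k)=+\infty$, which rules out both kinds of equilibrium.
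\end{proof}

\end{document}
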